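# On the parametric rate in Brownian semimartingale models

Claude

*Autonomous unpublished manuscript*

We consider models $dX_t=\beta_t^\theta\,dt+\sigma_t\,dW_t$, $t\le T$, in which the drift is linear in a parameter ranging over a convex subset of a Hilbert space. Suppose that the squared random metric

$$h_T^2(\theta,\psi)=\int_0^T|\sigma_s^{-1}(\beta_s^\theta-\beta_s^\psi)|^2\,ds$$

equals $c^2\|\theta-\psi\|^2$ up to a factor $1\pm\varepsilon$. Then $\theta$ can be estimated at the rate $\delta$ dictated by entropy. We ask what the same hypothesis guarantees for a linear functional of $\theta$. Up to universal constants the answer is $\omega(1/c+\varepsilon\delta)$, where $\omega$ is the modulus of continuity of the functional. Control of the metric on each of $k$ subintervals replaces $\varepsilon$ by $\varepsilon^k$, and control at all times replaces it by a quantity exponentially small in $1/\varepsilon$. Both improvements are sharp for Euclidean and Hölder parameter sets.

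*Keywords:* adaptive design; continuous semimartingale; entropy; linear functional; minimax rate; random metric

## 1. Introduction

The information in a continuously observed process is random. Much of the asymptotic theory proceeds by showing that it is close to something deterministic and then arguing as in a Gaussian model. For the model

$$dX_t=\beta_t^\theta\,dt+\sigma_t\,dW_t,\qquad t\le T,\tag{1.1}$$

van Zanten (2005) carried this out in terms of the random metric $h_T$. If $h_T/c$ is bounded above and below by deterministic metrics, an ordinary entropy calculation gives a rate for the maximum likelihood estimator, whatever the dynamics. After his Theorem 4.2 he suggests that the speed at which $h_T/c$ approaches its limit can be read as the parametric rate of the model.

We take this suggestion literally and ask how well a single real functional can be estimated when only the accuracy of the approximation to $h_T$ is given. Let $\Theta$ be a convex subset of a separable Hilbert space $\mathbb H$. Let the drift be linear in $\theta$, as it is in all of van Zanten's examples, and assume that

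$$\big|c^{-2}h_T^2(\theta,\psi)-\|\theta-\psi\|^2\big|\le\varepsilon\|\theta-\psi\|^2.\tag{1.2}$$

Two classical quantities enter the answer. Let $D(r)$ be the largest size of a subset of $\Theta$ whose mutual distances all lie in $[r,4r]$. For a linear functional $L$ on the span of $\Theta$, not necessarily continuous, put

$$\delta=\sup\{r:\log D(r)\ge c^2r^2\},\qquad \omega(t)=\sup\{L\theta-L\psi:\theta,\psi\in\Theta,\ \|\theta-\psi\|\le t\}.$$

In Gaussian white noise of level $1/c$, the radius $\delta$ governs estimation of $\theta$ (Le Cam 1973; Neykov 2023). The minimax error for $L\theta$ is of order $\omega(1/c)$, and entropy plays no part in it (Donoho and Liu 1991; Donoho 1994). Our main result is that over the models satisfying (1.2), the largest minimax error for $L\theta$ is of order

$$\omega(1/c+\varepsilon\delta).\tag{1.3}$$

The constants do not depend on $\Theta$, $L$, $c$ or $\varepsilon$.

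The product $\varepsilon\delta$ is the error that (1.2) permits in $h_T/c$ on a ball of radius $\delta$. So van Zanten's suggestion is correct in the worst case, provided that the speed is measured on this ball and added to $1/c$. In particular, for fixed $\varepsilon$, however small, nothing better can be guaranteed than the error obtained by plugging an estimator of $\theta$ into $L$.

Unlike the global rate, the rate for functionals depends on how information accumulates before time $T$. If (1.2) holds separately on $k$ subintervals, $\varepsilon$ in (1.3) improves to $\varepsilon^k$. Under control at all times it improves to $e^{-\mathrm{const}/\varepsilon}$. For one coordinate in $\mathbb R^p$, the accuracy needed for the rate $1/c$ is therefore of exact order $p^{-1/2}$, $p^{-1/(2k)}$ and $1/\log p$ in the three cases.

The closest earlier work concerns regression with adaptive designs. Lai and Wei (1982) obtained asymptotic normality in fixed dimension under a condition corresponding to $\varepsilon\to0$. Khamaru et al. (2021) showed that unrestricted feedback can inflate the minimax error for one coordinate by a factor $\sqrt p$; see also Lattimore (2023) and Lin et al. (2023). Those lower bounds do not require the information to be close to a given operator. We know of no earlier lower bound under (1.2) with small $\varepsilon$, under control at intermediate times, or for general parameter sets.

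The results have two limitations. We do not treat drifts that are nonlinear in $\theta$. Also, although (1.3) is proved for every convex set, our lower bounds under intermediate control require $\Theta$ to contain a cube of suitable dimension.

Section 2 reduces the model to white noise with a small additive error. Section 3 contains the main construction, a nearly deterministic design under which a prescribed direction cannot be seen. The rates are derived in Section 4 and illustrated in Section 5. A pilot estimator is treated in the Appendix. Throughout, $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise.

## 2. Reduction to a perturbed white noise model

After subtracting the known part of the drift and dividing by $\sigma$, a linear model has the form

$$dX_t=\Phi_t\theta\,dt+dW_t.$$

Here $W$ is a Brownian motion in some $\mathbb R^d$, and $\Phi$ is an observed random operator from $\mathbb H$ to $L^2([0,T];\mathbb R^d)$ such that each $\Phi f$ is predictable. Define the information operators by $\langle V_tf,f\rangle=\int_0^t|\Phi_sf|^2ds$, so that $h_T^2(\theta,\psi)=\langle V_T(\theta-\psi),\theta-\psi\rangle$. We always take $0<\varepsilon\le1/2$ and assume $\delta<\infty$.

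**Definition 2.1.** *The class $\mathcal M_k(c,\varepsilon)$ consists of the models for which, on every path,*

$$\big\|kc^{-2}(V_{jT/k}-V_{(j-1)T/k})-I\big\|\le\varepsilon,\qquad j=1,\dots,k.$$

*The class $\mathcal M_\infty(c,\varepsilon)$ consists of those for which $\|c^{-2}V_t-(t/T)I\|\le\varepsilon$ for all $t\le T$.*

Thus $\mathcal M_1$ expresses (1.2), and it contains all the other classes. Since $V_T$ is bounded, the laws $\mathbb P_\theta$ are defined for all $\theta\in\mathbb H$ by the log-likelihood

$$\ell(\theta)=\int_0^T\Phi_t\theta\cdot dX_t-\tfrac12\langle V_T\theta,\theta\rangle.$$

Pinsker's inequality bounds the total variation distance:

$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_\psi)\le c\|\theta-\psi\|.\tag{2.1}$$

Translating the parameter leaves the classes unchanged, and by rescaling it we may give $c$ any convenient value.

Lemma A.1 provides an estimator with $\mathbb E_\theta\|\hat\theta-\theta\|\lesssim\delta\vee c^{-1}$ on $\Theta$. We now remove most of its bias. The recursion is a block form of the decorrelation method of Deshpande et al. (2018); compare also Jain et al. (2021). Completing a martingale to a Gaussian variable is a device of Dalalyan and Reiß (2006; 2007).

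**Theorem 2.1.** *Consider a model in $\mathcal M_k(c,\varepsilon)$, let $1\le m\le k$, and put $v=\frac{1+\varepsilon}{1-\varepsilon}\sqrt{k/m}\,/c$. There are randomized statistics $Y(f)$, $f\in\mathbb H$, such that under $\mathbb P_\theta$, $\theta\in\Theta$,*

$$Y(f)=\langle f,\theta+\Delta\rangle+v\,\xi(f),\qquad \mathbb E_\theta\|\Delta\|\lesssim\varepsilon^{k-m+1}(\delta\vee c^{-1}).$$

*Here $\xi$ is standard Gaussian white noise on $\mathbb H$, not necessarily independent of $\Delta$.*

*Proof.* Take $T=c^2=k$ and write $V_l-V_{l-1}=I+E_l$, so that $\|E_l\|\le\varepsilon$. Set $C_{j,j}=I$ and $C_{j,l+1}=-E_lC_{j,l}$ for $l\ge j$, and define

$$A_l=\frac1m\sum_{j\le l\wedge m}C_{j,l},\qquad B=\frac1m\sum_{j\le m}C_{j,k+1}.$$

The operator $A_l$ is known at time $l-1$. Since $(I+E_l)C_{j,l}=C_{j,l}-C_{j,l+1}$, we have $\sum_l(I+E_l)A_l=I-B$. Therefore

$$\sum_{l=1}^k\int_{l-1}^l\Phi_tA_lf\cdot dX_t+\langle Bf,\hat\theta\rangle=\langle f,\theta+\Delta\rangle+N(f),\tag{2.2}$$

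where $\Delta=B^*(\hat\theta-\theta)$ and $N(f)$ is the same sum of integrals taken against $W$. The bound on $\Delta$ follows from $\|B\|\le\varepsilon^{k-m+1}$.

The bracket of $N(f)$ is $\langle\Gamma f,f\rangle$, where $\Gamma=\sum_lA_l^*(I+E_l)A_l$. As $m\|A_l\|\le\varepsilon^{(l-m)_+}/(1-\varepsilon)$,

$$\|\Gamma\|\le\frac{1+\varepsilon}{m^2(1-\varepsilon)^2}\Big(m+\frac{\varepsilon^2}{1-\varepsilon^2}\Big)\le v^2.$$

Let $\xi'$ be an independent white noise. Define $Y(f)$ by adding $\xi'((v^2I-\Gamma)^{1/2}f)$ to (2.2), and let $G(f)$ be the sum of this term and $N(f)$. Integrating out $\xi'$ and using Novikov's criterion gives

$$\mathbb E_\theta e^{G(f)}=e^{v^2\|f\|^2/2}\,\mathbb E_\theta e^{N(f)-\langle\Gamma f,f\rangle/2}=e^{v^2\|f\|^2/2}.$$

Since $G$ is linear in $f$, the process $G/v$ is white noise. □

One may also assume the bounds of Definition 2.1 only on an event of large probability. At the first violation, abandon the model and supply the missing information by white noise observations. This gives a member of $\mathcal M_k$ that agrees with the original model on the event, so our upper bounds then hold in probability.

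## 3. Designs that hide a direction

A large separated set becomes decodable in Gaussian noise within a very short time window (cf. Tillich and Zémor 2004). We show that feedback confined to this window can leave the statistician with two candidates and almost no information about which is right.

**Definition 3.1.** *A code of size $r$ is a finite set $F\subset\mathbb H$ with $e^{r^2/2}\le|F|\le e^{r^2}$ such that, for distinct $z,z'\in F$,*

$$\|z\|\le4r,\qquad\|z-z'\|\ge r/2,\qquad\big|\|z\|^2-\|z'\|^2\big|\le r^2/16.$$

At most two points of a code lie within distance $r/200$ of any line. Indeed, the projections onto the line of three such points would be at least $0.49r$ apart, and their squared norms would differ by at most $0.15r^2$. But of three collinear points with this spacing, one of the outer ones exceeds the middle one in squared norm by at least $(0.49r)^2$.

**Lemma 3.1.** *Let $F$ be a code of size $r$, let $0<w\le1$, and suppose that $\eta=(wr)^{-1/2}\le1/2$. There exist $x\in[1/8,6]$, priors $\pi^\pm$ with disjoint supports $F^\pm\subset xF$, and a model*

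$$dY_t=\Psi_tz\,dt+dW_t,\qquad t\le1+w,$$

*on the span of $F$, with $\Psi_t=I$ for $t\le1$ and $\|\Psi_t\|\le1$ throughout, having the following properties. Under the two priors, the laws of $Y$ are within total variation distance $3\eta$. Moreover, there are statistics $\hat z^\pm\in F^\pm$ such that, for each sign, $\hat z^\pm\ne z$ has probability $\lesssim\eta$ under $\pi^\pm$.*

*Proof. Step 1: a critical prior.* For a prior $\pi$ on $xF$, let $\pi_Y$ be the posterior given $Y_1=z+W_1$, and put

$$q_x(\pi)=\mathbb E\sum_z\pi_Y(z)^2=\int\frac{\sum_z\pi(z)^2\phi(y-z)^2}{\sum_z\pi(z)\phi(y-z)}\,dy.$$

Here $\phi$ is the standard normal density. This quantity lies between the Bayes probability of correct decoding and its square.

For the uniform prior, bounding the largest likelihood ratio against $z=0$ by the root of the sum of their squares shows that the decoding probability is at most $|F|^{-1/2}e^{8x^2r^2}$. At $x=1/8$ this is at most $e^{-r^2/8}\le1/r\le\eta^2$, since $r\ge4$. At $x=6$, nearest-point decoding errs with probability at most $|F|e^{-36r^2/32}\le1/4$, so $q_6(\pi)\ge\eta^2$ for every $\pi$. By continuity we can choose $x$ such that $\min_\pi q_x(\pi)=\eta^2$. Let $\pi$ be a minimizer.

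The integral is homogeneous of degree one in $\pi$. The first-order condition therefore gives, for each $z$ in the support,

$$\eta^2\le\frac{\partial q_x}{\partial\pi(z)}=\mathbb E_z\Big(2\pi_Y(z)-\sum_{z'}\pi_Y(z')^2\Big)\le2\,\mathbb E_z\pi_Y(z).$$

Under $\mathbb P_z$,

$$J=-\log\pi_Y(z)=\log\sum_{z'}\frac{\pi(z')}{\pi(z)}e^{\langle W_1,z'-z\rangle-\|z'-z\|^2/2}$$

is a non-negative, $48r$-Lipschitz function of $W_1$. With $\lambda=1/(48r)$, Gaussian concentration yields

$$\eta^2/2\le\mathbb E_ze^{-J}\le\mathbb E_ze^{-\lambda J}\le e^{1/2-\lambda\mathbb E_zJ}.$$

Averaging the resulting bound for $\mathbb E_zJ$ over $z$, we obtain for the Shannon entropy of the posterior

$$\mathbb E\,\mathrm{Ent}(\pi_Y)\lesssim r\log(2/\eta).\tag{3.1}$$

*Step 2: splitting the prior.* For independent fair signs $\varsigma_z$, the mean square of $\sum_z\varsigma_z\pi_Y(z)$ is $\eta^2$. Fix signs for which $\mathbb E|\sum_z\varsigma_z\pi_Y(z)|\le\eta$. They split the support into sets $F^\pm$. Let $\pi^\pm$ be the conditional priors and $p_\pm=\pi(F^\pm)$.

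If $g_\pm$ are the corresponding densities of $Y_1$, then $\int|p_+g_+-p_-g_-|\le\eta$. Hence $|p_+-p_-|\le\eta$, so $p_\pm\ge1/4$ and $\frac12\int|g_+-g_-|\le2\eta$. By sufficiency, the two laws of $(Y_t)_{t\le1}$ are also within distance $2\eta$. Conditioning reduces entropy, so (3.1) holds for each of $\pi^\pm$, with four times the constant.

*Step 3: the feedback.* For $t>1$ put

$$\mu_t^\pm(z)\propto\pi^\pm(z)\exp\Big(\int_0^t\Psi_sz\cdot dY_s-\frac12\int_0^t\|\Psi_sz\|^2ds\Big),\qquad \Psi_t=I-\frac{b_tb_t^\top}{\|b_t\|^2+\eta^2},$$

where $m_t^\pm$ is the mean of $\mu_t^\pm$ and $b_t=m_t^+-m_t^-$. This is a stochastic differential equation for $(\int\Psi\,dY,\int\Psi^2ds)$, driven by $Y$, with bounded Lipschitz coefficients. It defines $\Psi$ as a non-anticipating function of $Y$.

Under $\pi^\pm$, the measure $\mu_t^\pm$ is the posterior, and $Y$ has drift $\Psi_tm_t^\pm$ in its own filtration. The two drifts differ by $\|\Psi_tb_t\|\le\eta/2$. By Pinsker's inequality, the observations after time 1 add at most $\eta$ to the total variation distance. This proves the first assertion.

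*Step 4: two candidates remain.* Under $\pi^\pm$ we have $d\mu_t^\pm(z)=\mu_t^\pm(z)\Psi_t(z-m_t^\pm)\cdot d\hat W_t^\pm$, where $\hat W^\pm$ is the innovation process. Itô's formula for the entropy gives

$$\mathbb E^\pm\int_1^{1+w}\sum_z\mu_t^\pm(z)\|\Psi_t(z-m_t^\pm)\|^2dt\le2\,\mathbb E^\pm\mathrm{Ent}(\mu_1^\pm)\lesssim r\log(2/\eta).$$

Take a line through $m_t^+$ and $m_t^-$, and let $O_t$ be the set of points at distance more than $r/1600$ from it. The distance from $z$ to the line is at most $\|\Psi_t(z-m_t^\pm)\|$. Hence

$$\frac1w\int_1^{1+w}\mathbb E^\pm\mu_t^\pm(O_t)\,dt\lesssim\frac{\log(2/\eta)}{wr}\lesssim\eta.\tag{3.2}$$

The complement of $O_t$ contains at most two points of $xF$. So it contains either at most one point of $F^+$ or no point of $F^-$. In both cases

$$1-\max_z\mu_t^+(z)\le\mu_t^+(O_t)+\mu_t^-(O_t).$$

Take $\mathbb E^+$ and average over $t\in[1,1+w]$. Replacing $\mathbb E^+$ by $\mathbb E^-$ in the last term costs at most $3\eta$, so by (3.2) the result is $\lesssim\eta$. The left side is a supermartingale under $\pi^+$, so the same bound holds for its mean at time $1+w$. That mean is the error probability of the mode $\hat z^+$ of $\mu^+_{1+w}$. The other sign is symmetric. □

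Observing orthogonally to a difference of posterior means is related to the designs of Khamaru et al. (2021) and Lattimore (2023), and to the constrained stochastic localization of Klartag (2018) and Eldan et al. (2022). The point of the lemma is that a fraction $w$ of the information, of order $1/r$, suffices.

An unresolved pair of candidates can conceal an ambiguity smaller than their distance by a factor of order $\varepsilon$. The pair can in turn be concealed by a larger one.

**Theorem 3.2.** *There is a universal constant $K$ with the following property. Let $a\ge1$ and $0<s\le a$, let $u$ be a unit vector, and let $F_1,\dots,F_k$ be codes of sizes $r_j=a\sqrt j\,(K/\varepsilon)^j$. Suppose that $u$ and the spans $S_j$ of the codes are mutually orthogonal. Then there are a model in $\mathcal M_k(\sqrt k,\varepsilon)$ with $T=k$, numbers $x_j\in[1/8,6]$, and priors $\pi_j^\pm$ on $x_jF_j$ such that the two mixtures obtained from*

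$$\theta=\pm su+\sum_{j=1}^kz_j/\sqrt j,\qquad z_j\sim\pi_j^\pm\text{ independent},$$

*are within total variation distance $1/4$. The model also satisfies $\|V_t-tI\|\le2$ for all $t$.*

*Proof.* Apply Lemma 3.1 to $F_j$ with $w_j=\varepsilon/(2j)$. Since $w_jr_j\ge K^j/(2\sqrt j)$, this is allowed for large $K$, and $\sum_j\eta_j\lesssim K^{-1/2}$. Let $Y^j$ be the process of the lemma, run with $z$ equal to $\sqrt j$ times the projection of $\theta$ onto $S_j$. Let $\Pi_j$ be the projection onto $\mathbb Ru\oplus S_1\oplus\dots\oplus S_j$, and put

$$e_0=2su,\qquad e_j=\frac{\hat z_j^+-\hat z_j^-}{\sqrt j},\qquad B_jf=\frac{\langle e_j,f\rangle}{\|e_j\|^2}(e_0+\dots+e_{j-1}).$$

During $[j-1,j]$ make the following observations in order, with independent noises and with time rescaled as necessary:

- (a) the piece of $Y^l$ over $[(j-1)/l,j/l]$ for every $l\ge j$, together with $(I-\Pi_k)\theta$ in unit white noise;
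- (b) the remaining piece of $Y^j$, after which $e_j$ is known;
- (c) the vector $(\Pi_{j-1}-B_j)\theta$ in unit white noise.

An infinite-dimensional white noise observation is realized through an isometry into $L^2[0,1]$.

The information gained on this interval is $I+E_j$, with

$$E_j=G_j+B_j^*B_j-B_j-B_j^*.$$

Here $G_j$ comes from (b), acts in $S_j$, and has norm at most $jw_j=\varepsilon/2$. For $j\ge1$ we have $1/16\le\|e_j\|/(a(K/\varepsilon)^j)\le48$. In the orthonormal system $e_l/\|e_l\|$, the non-zero entries of $B_j$ lie in column $j$ and equal

$$\|e_l\|/\|e_j\|\le768(\varepsilon/K)^{j-l},\qquad 0\le l<j.$$

Summing over diagonals shows that $\|\sum_{j\in\mathcal J}B_j\|\le\varepsilon/6$ for every index set $\mathcal J$, provided that $K\ge10^4$. The operators $G_j+B_j^*B_j$ act in orthogonal spaces. Hence

$$\Big\|\sum_{j\in\mathcal J}E_j\Big\|\le\frac\varepsilon2+\frac{\varepsilon^2}{36}+\frac\varepsilon3\le\varepsilon.$$

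Single indices give membership of $\mathcal M_k$. Initial segments, together with the monotonicity of $V_t$, give $\|V_t-tI\|\le1+\varepsilon$.

It remains to compare the mixtures. Put $\tilde\theta_j^\pm=\pm su+\sum_{l\le j}\hat z_l^\pm/\sqrt l$. The difference of these two vectors is $e_0+\dots+e_j$, which $\Pi_{j-1}-B_j$ annihilates. Replace the signal in (c) by their common image, which is a function of $Y^1,\dots,Y^j$. Under the prior with a given sign, this changes nothing unless $\hat z_l^\pm\ne z_l$ for some $l$, an event of probability $\lesssim\sum_l\eta_l$.

After the replacement, the data are obtained from the independent processes $Y^1,\dots,Y^k$ by the same randomization for both signs. Their laws are thus within distance $3\sum_l\eta_l$. The total is at most $1/4$ for large $K$. □

The noise in this construction can be made one-dimensional. Replace the equation in Step 3 by its Euler scheme. As the mesh tends to zero, the finitely many likelihood ratios converge in probability, hence in $L^1$, so the bounds of the lemma persist up to an arbitrarily small error. The bound $\|\Psi_t\|\le1$ is unchanged. With a piecewise constant design, the coordinates can be observed one after another.

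## 4. The rate for linear functionals

For $k\in\{1,2,\dots,\infty\}$ define

$$R_k=\sup_{\mathcal M_k(c,\varepsilon)}\ \inf_{\hat L}\ \sup_{\theta\in\Theta}\mathbb E_\theta|\hat L-L\theta|.$$

The estimator may depend on the model, so the lower bounds apply to a statistician who knows the feedback rule. We use repeatedly that, by convexity of $\Theta$, the function $D$ is non-increasing and $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$.

**Theorem 4.1.** *For every convex $\Theta$ and every linear functional $L$,*

$$R_1\asymp\omega(1/c+\varepsilon\delta).$$

*Proof.* We first record the testing bound. Suppose that the values of $L$ under two priors on $\Theta$ are separated by a gap $\gamma$, and that the mixtures are within total variation distance $1/2$. Then any estimator errs by at least $\gamma/2$ with probability at least $1/4$ under one of the priors. By (2.1), point masses give $R_k\gtrsim\omega(1/c)$ for all $k$. We may therefore assume that $0<\omega(t)<\infty$ for $t>0$.

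For the upper bound, fix $t>0$. On the convex symmetric set $\Theta-\Theta$ we have $Lf-\omega(t)\le\omega(t)\|f\|/t$. The Hahn–Banach theorem places a continuous affine function between the two sides. This gives $g\in\mathbb H$ with

$$\|g\|\le\omega(t)/t,\qquad|Lf-\langle g,f\rangle|\le\omega(t)\quad\text{on }\Theta-\Theta.$$

Fix $\theta_*\in\Theta$ and set $\hat L=L\theta_*+Y(g)-\langle g,\theta_*\rangle$, with $Y$ from Theorem 2.1. Then

$$\mathbb E_\theta|\hat L-L\theta|\le2\omega(t)\qquad\text{for }t=v+\sup_\theta\mathbb E_\theta\|\Delta\|.\tag{4.1}$$

The choice $k=m=1$ gives the claim.

For the lower bound take $c=1$, $r=\delta/13$ and $a=\varepsilon r/K$. It suffices to prove $R_1\gtrsim\omega(a)$ when $a\ge1$. Choose $\theta^\pm\in\Theta$ with $\|\theta^+-\theta^-\|\le a$ and $L\theta^+-L\theta^-\ge\omega(a)/2$. Write $\theta^+-\theta^-=4su$ with $\|u\|=1$.

Since $12r<\delta$, there is a finite set $F^*\subset\Theta$ of at least $e^{144r^2}$ points with mutual distances in $[12r,48r]$. Fix $\zeta_0\in F^*$ and consider the points $\zeta$ of $(F^*-\zeta_0)/12$. They satisfy $\|\zeta\|\le4r$ and $|L\zeta|\le4r\omega(a)$. Let $\zeta^\perp$ denote the projection of $\zeta$ onto $u^\perp$. Sort the points according to the values of

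$$\langle u,\zeta\rangle,\qquad L\zeta,\qquad\|\zeta^\perp\|^2,$$

using intervals of lengths $1/100$, $\omega(a)/48$ and $r^2/16$. There are $O(r^2)$ classes, so one of them contains a set $F'$ of $\lfloor e^{r^2}\rfloor$ points. Their projections form a code of size $r$.

Apply Theorem 3.2 to this code with $k=1$, and transfer its priors to the parameters

$$\theta=\tfrac12\theta^\pm+\tfrac12(\zeta_0+2x_1\zeta),\qquad\zeta\in F'.$$

These lie in $\Theta$ because $2x_1\le12$. Up to a common translation, they are within distance $0.06$ of the points $\pm su+x_1\zeta^\perp$. By (2.1), the mixtures in the translated model are within distance $1/4+0.12<1/2$. The gap between the values of $L$ is at least $\omega(a)/4-6\omega(a)/48=\omega(a)/8$. □

We say that $\Theta$ *contains a $p$-cube* if, for some $\theta^\circ$ and orthonormal $\varphi_1,\dots,\varphi_p$, it contains all points $\theta^\circ+\sum_ia_i\varphi_i$ with $|a_i|\le1/c$.

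**Theorem 4.2.** *There is a universal constant $C$ such that, if $\Theta$ contains a $p$-cube,*

$$\omega\Big(\frac{1+(\varepsilon/C)^k\sqrt p}{c}\Big)\lesssim R_k\lesssim\omega\Big(\frac{\sqrt k}{c}+\varepsilon^k\delta\Big),\qquad k<\infty,\tag{4.2}$$

$$\omega\Big(\frac{1+e^{-C/\varepsilon}\sqrt p}{c}\Big)\lesssim R_\infty\lesssim\omega\Big(\frac1c+2^{-1/(8\varepsilon)}\delta\Big).\tag{4.3}$$

*The upper bounds hold for every convex $\Theta$.*

*Proof.* The upper bound in (4.2) is (4.1) with $m=1$. For (4.3), observe that

$$\mathcal M_\infty(c,\varepsilon)\subset\mathcal M_k(c,2k\varepsilon).\tag{4.4}$$

If $\varepsilon\le1/8$, use (4.1) with $m=\lfloor1/(8\varepsilon)\rfloor$ and $k=2m$. Otherwise use Theorem 4.1.

For the lower bound in (4.2), take $c=\sqrt k$ and $a=(\varepsilon/(120K))^k\sqrt p$. It suffices to show $R_k\gtrsim\omega(a/c)$ when $a\ge1$. Choose $\theta^\pm\in\Theta$ within distance $a/c$ of each other with $L\theta^+-L\theta^-\ge\omega(a/c)/2$, and again write $\theta^+-\theta^-=4su$.

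Divide the $\varphi_i$ into triples. The span of each triple contains a unit vector orthogonal to $u$ and annihilated by $L$. Add these vectors in batches of $144k$ and normalize. We obtain $\lfloor p/(432k)\rfloor$ orthonormal vectors $\varphi_i'\in u^\perp\cap\ker L$ such that $\theta^\circ+\sum_ia_i\varphi_i'\in\Theta$ whenever all $|a_i|\le12$.

By the Varshamov–Gilbert bound, $\{-1,1\}^n$ contains at least $e^{n/8}$ points at mutual distance at least $\sqrt n$. With $n=\lfloor16r_j^2\rfloor$ it therefore contains a code of size $r_j$. For the sizes in Theorem 3.2,

$$\sum_{j\le k}16r_j^2\le32ka^2(K/\varepsilon)^{2k}=32k\,120^{-2k}p\le p/(432k).$$

So the $k$ codes can be built on disjoint sets of the vectors $\varphi_i'$. The parameters

$$\theta=\tfrac12\theta^\pm+\tfrac12\Big(\theta^\circ+2\sum_jz_j/\sqrt j\Big)$$

lie in $\Theta$ and are a common translate of those in Theorem 3.2. The gap between their values of $L$ is at least $\omega(a/c)/4$, which proves (4.2).

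Finally, run the same construction with accuracy $1/2$ on each of $k=\lceil2/\varepsilon\rceil$ intervals. Since $\|V_t-tI\|\le2\le\varepsilon k$, the model belongs to $\mathcal M_\infty(\sqrt k,\varepsilon)$. As $(240K)^{-k}\ge e^{-C/\varepsilon}$, this proves (4.3). □

When the additional term is negligible, every white noise procedure can be transferred to the model at a vanishing relative cost in the noise level.

**Corollary 4.3.** *Consider a sequence of models on convex sets $\Theta_n$, with $\varepsilon_n\to0$. Suppose that either*

- (i) *they belong to $\mathcal M_1(c_n,\varepsilon_n)$ and $\varepsilon_nc_n\delta_n\to0$; or*
- (ii) *they belong to $\mathcal M_\infty(c_n,\varepsilon_n)$ and $\varepsilon_n\log(2+c_n\delta_n)\to0$.*

*Then an observation of $\theta$ in white noise of level $(1+o(1))/c_n$ can be generated from the data, with total variation error tending to zero uniformly on $\Theta_n$.*

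*Proof.* In case (i), apply Theorem 2.1 with $k=m=1$. In case (ii), put $l_n=\lceil\log(2+c_n\delta_n)\rceil$ and use (4.4) with $k=\lceil\sqrt{l_n/\varepsilon_n}\,\rceil$ and $m=k-l_n$. In both cases $c_nv\to1$ and $c_n\sup_\theta\mathbb E_\theta\|\Delta\|\le\gamma_n$ for some $\gamma_n\to0$. Add independent white noise of level $\sqrt{\gamma_n}/c_n$ to $Y$. Conditioning on everything else shows that deleting $\Delta$ now changes the law by at most $\sqrt{\gamma_n}$. □

## 5. Examples

In this section $c=\sqrt n$, and constants may depend on a fixed finite $k$ and on the smoothness.

### 5.1. Regression of growing dimension

Let $\Theta=\mathbb R^p$ and $L\theta=\theta_1$. Then $\omega(t)=t$, and a volume comparison gives $\delta\asymp\sqrt{p/n}$. Hence

$$\sqrt n\,R_k\asymp1+\varepsilon^k\sqrt p.$$

The stability condition $\varepsilon\to0$ thus does not ensure that a $\sqrt n$-consistent estimator of $\theta_1$ exists when $p$ grows. This is guaranteed if and only if $\varepsilon\sqrt p$ stays bounded. Under control at all times, $\sqrt nR_\infty$ is bounded if $\varepsilon\log p\le1/6$, and equals $p^{1/2-o(1)}$ if $\varepsilon\log p\to\infty$.

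Suppose, for instance, that $\varepsilon\asymp\sqrt{p/n}$, the usual accuracy of a sample covariance matrix. Terminal control guarantees the rate $n^{-1/2}$ exactly when $p=O(\sqrt n)$, and control on $k$ intervals exactly when $p=O(n^{k/(k+1)})$. Under control at all times, Corollary 4.3 gives an estimator with $\sqrt n(\hat L-\theta_1)\Rightarrow N(0,1)$ whenever $p\log^2p=o(n)$.

### 5.2. Hölder classes

Let $\Theta$ be the unit ball of $C^\alpha[0,1]$ in $\mathbb H=L^2[0,1]$. The entropy bound $\log D(r)\lesssim r^{-1/\alpha}$ gives $\delta\lesssim n^{-\alpha/(2\alpha+1)}$. Disjoint bumps give a $p$-cube with $p\asymp n^{1/(2\alpha+1)}$, so the two sides of (4.2) match. For $L\theta=\theta(1/2)$ we have $\omega(t)\asymp t^{2\alpha/(2\alpha+1)}$ for $t\le1$, and therefore

$$R_k\asymp\big(n^{-1/2}+\varepsilon^kn^{-\alpha/(2\alpha+1)}\big)^{2\alpha/(2\alpha+1)}.$$

Take Lipschitz functions and any fixed $\varepsilon>0$. In every model satisfying (1.2), the function can be estimated in $L^2$ at the usual rate $n^{-1/3}$. Yet the best guaranteed rate at a point is $n^{-2/9}$, against $n^{-1/3}$ in white noise. For $\int_0^1\theta$ it is $n^{-1/3}$, against $n^{-1/2}$.

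## Appendix: A pilot estimator

The argument below is the classical one of Le Cam (1973), combined with the exponential inequality for continuous martingales as in van Zanten (2005).

**Lemma A.1.** *In every model in $\mathcal M_1(c,1/2)$ there is an estimator with $\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|\lesssim\delta\vee c^{-1}$.*

*Proof.* Take $c=1$ and $\rho=2(\delta\vee1)$. For $s\ge\rho$, a subset of $\Theta$ of diameter at most $4s$ is covered by $D(s)\le e^{\rho^2}$ sets of diameter at most $2s$. Let $\mathcal N$ be a maximal $4\rho$-separated subset of $\Theta$. By iteration, a set of diameter at most $2^{j+2}\rho$ contains at most $e^{(j+1)\rho^2}$ points of $\mathcal N$.

Choose $\theta'\in\mathcal N$ within distance $4\rho$ of the true $\theta$. For $\psi\in\mathcal N$ with $y=\|\psi-\theta'\|\ge64\rho$,

$$\ell(\psi)-\ell(\theta')\le M-y^2/4+6\rho y\le M-y^2/8,$$

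where $M=\int_0^T\Phi_t(\psi-\theta')\cdot dW_t$ has bracket at most $3y^2/2$. Hence $\mathbb P_\theta(\ell(\psi)\ge\ell(\theta'))\le e^{-y^2/192}$. For $j\ge6$, the probability that this happens for some $\psi$ with $2^j\rho\le y<2^{j+1}\rho$ is at most

$$\exp\big(-\rho^2(4^j/192-j-1)\big)\le e^{-4^j/400}.$$

By the Borel–Cantelli lemma, $\ell$ almost surely attains its maximum on $\mathcal N$. Summing the bounds over $j$ shows that a maximizer satisfies $\mathbb E_\theta\|\hat\theta-\theta\|\lesssim\rho$. □
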